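# A short proof of the strongly convex error bound for federated learning with adaptive perturbation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Adaptive perturbation; Convergence analysis; Strong convexity

## Abstract

Liu, Hu, Xu, Shu and Nguyen (2022) analyze federated averaging in which each client masks its update with noise proportional to the norm of that update. Their main theorem bounds the mean squared error for strongly convex losses in terms of explicit constants $A$ and $B$. We give a short proof with the same constants, assuming unbiased stochastic gradients with bounded second moments along the run.

For unfiltered noise and a learning rate at most 1, the recursion behind the theorem follows from the triangle inequality and one completed square. An elementary descent inequality gives the printed bound for $T\ge1$, provided also that $A\ge0$ and that $B$ uses the largest noise level of the run. This second argument covers the direction filter when the clients do not outnumber the model parameters. Examples show that none of these restrictions can simply be dropped. Neither argument uses smoothness, the central limit theorem or a heterogeneity measure.

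The printed bound does not imply convergence, so we also prove the advertised rates, with the filter included: $\mathcal O(1/T)$ for strongly convex losses with a decaying learning rate, and $\mathcal O(1/\sqrt T)$ for smooth losses bounded below with learning rate $1/\sqrt T$. The latter replaces the original non-convex bound, which is false as printed.

## 1. Introduction

Federated learning (FL) lets many devices train one model while their data stay local [2]. The updates they transmit can still reveal private information, so clients often add noise to them. Liu et al. [1] proposed noise whose length is a fixed multiple of the length of the update, together with a filter that rejects noise pointing in an unfavorable direction.

Their main result [1, Theorem 2] is an error bound for strongly convex losses. Its proof follows Amiri et al. [3]. It expands the squared error into five terms beyond the previous error, decomposes one of them further, introduces a heterogeneity measure, and controls the noise through the central limit theorem (CLT). Other analyses also follow the optimization error through the individual local steps.

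In this work, we show that most of this can be omitted. Throughout, stochastic gradients are unbiased and have bounded second moments along the run. Our **contributions** are as follows.

- For strongly convex losses, unfiltered noise and learning rate $\eta\le1$, we prove the recursion behind the theorem in three lines. The proof uses the length of the local update and never its direction.
- We prove the printed inequality, with its constants and indexing, under the conditions of Section 3.2. This takes one descent inequality, adapted from the incremental subgradient literature. Without these conditions the printed statement is false.
- We prove an $\mathcal O(1/T)$ rate for strongly convex losses and an $\mathcal O(1/\sqrt T)$ rate for smooth losses bounded below, with suitable learning rates. Both allow the filter and any number of clients.

Section 2 recalls the algorithm and earlier analyses. Section 3 fixes the noise model and the statement to be proved, and Section 4 outlines the argument. Section 5 contains the theorems and Section 6 concludes. Proofs and counterexamples are in the appendices.

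We use the following **notation**:

- $\|\cdot\|$ is the Euclidean norm on $\mathbb R^m$, and $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$.
- $K$ is the number of clients, $t$ the number of local steps, and $j$ the index of a round.
- $F_k$ is the loss of client $k$, and $F=\frac1K\sum_kF_k$. Their infima are $F_k^*$ and $F^*$.
- $w^j$ is the perturbed global model. In the strongly convex case, $w^*$ minimizes $F$ and $D_j=\mathbb E\|w^j-w^*\|^2$.

## 2. Preliminary and related work

### 2.1. Federated learning

As in the analysis of [1], the same $K$ equally weighted clients take part in every round. The initial model $w^0$ is square integrable. In round $j$, client $k$ starts from $w_k^{j,0}=w^j$ and uses stochastic gradients $g_k^{j,\tau}$ to compute

$$
w_k^{j,\tau+1}=w_k^{j,\tau}-\eta g_k^{j,\tau},\qquad 0\le\tau<t. \tag{1}
$$

It transmits its update $\Delta_k^j=w_k^{j,t}-w^j$ plus a noise vector $r_k^j$. The server sets

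$$
w^{j+1}=w^j+\Delta^j+R^j,\qquad \Delta^j=\frac1K\sum_k\Delta_k^j,\qquad R^j=\frac1K\sum_kr_k^j. \tag{2}
$$

### 2.2. Convergence analyses of federated averaging

**Smooth losses.** Stich [4] analyzes a virtual sequence of averaged local models. Li et al. [5] extend this method to heterogeneous data, using separate lemmas for one-step progress, variance and client divergence. A streamlined treatment appears in [6, Section 6.1]. Unbiased noise proportional to the update is covered by analyses of quantized FL [7,8]. Several of these works obtain more than we do, such as a speedup in $K$ or freedom from a gradient bound.

**Convex losses with bounded gradients.** Nedić and Bertsekas [9] showed that a cycle of incremental subgradient steps behaves like one long step. Ram et al. [10] treated stochastic errors. The closest predecessor of our descent inequality is due to de Oliveira et al. [11, Lemmas 4.1 and 4.2], who average parallel deterministic runs. In our notation their error term is $(3t^2-2t)\eta^2G^2$, where $G$ bounds the gradients. Rahimi and Kalogerias [12] use related estimates in FL.

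Lemma B.1 below is the argument of [9] applied to each client, and has error term $t^2\eta^2G^2$. We claim no novelty for that technique. The observation that a gradient bound also bounds the distance to the optimum is likewise known [5,13]. We have not found the direction-free proof of Appendix B.1 in earlier work.

## 3. Problem setup

### 3.1. Noise model

Let $\mathcal H_j$ contain all randomness up to and including the local updates of round $j$. Given $\mathcal H_j$, the clients draw their noise independently, with a fixed scale $c\ge0$.

- **Unfiltered noise.** Here $r_k^j=c\|\Delta_k^j\|u$, with $u$ uniform on the unit sphere.
- **Filtered noise.** The direction $u$ is redrawn until $\Delta_k^j+r_k^j$ is nonzero and makes an angle smaller than a threshold in $(0,\pi]$ with $\Delta_k^j$.

A zero update receives zero noise. Either rule may be applied separately to each layer. Thresholds may depend on the layer, but not on the client or the round.

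This follows the description in [1, Section 4.2]. The pseudocode of [1] differs from that description by placing a floor on the noise length and reversing the loop test.

We define the noise level per coordinate, and the resulting noise term, by

$$
(\sigma_k^j)^2=\frac1m\mathbb E\|r_k^j\|^2,\qquad \nu_j=\frac{m^2}{K^2}\sum_k(\sigma_k^j)^2. \tag{3}
$$

### 3.2. The bound to be proved

For $\mu$-strongly convex losses and gradient bound $G$, Theorem 2 of [1] asserts that

$$
D_{T+1}\le A^TD_0+\sum_{i=0}^{T-1}A^iB, \tag{4}
$$

with $B$ printed as the value at $j=T$ of $B_j$ below:

$$
\begin{aligned}
A&=2-\mu\eta t+\mu\eta^2t,\\
B_j&=2\eta t\Gamma+(1+2t)t\eta^2G^2\bigl(1+\mu(1-\eta)\bigr)+\frac{t(t+1)(2t+1)}6\eta^2G^2+9\nu_j.
\end{aligned}\tag{5}
$$

We take $\Gamma=F^*-\frac1K\sum_kF_k^*\ge0$. The definition in [1] has the opposite sign, but that paper asserts $\Gamma\ge0$ and uses our sign in its proof. Any nonnegative value would serve here.

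Inequality (4) needs three conditions that [1] does not state.

- **(C1)** $0<\eta\le1$, $A\ge0$ and $T\ge1$.
- **(C2)** $B=\max_{0\le j\le T}B_j$, so that the noise of earlier rounds is counted.
- **(C3)** The noise is unfiltered, or $K\le m$.

The proof in [1] treats the noise as centered, which is the first alternative in (C3). Appendix E shows that omitting any one of these requirements makes (4) false.

## 4. Our approach

### 4.1. Overview

Let $s=\eta tG$. In root mean square, a round of local training moves the model by at most $s$, and the model is within $G/\mu$ of the optimum. The second fact means that the contraction term $\mu\eta tD_j$ in $AD_j$ is at most $s\sqrt{D_j}$. The leading 2 in $A$ leaves enough room to absorb this term by completing a square. This proves the recursion $D_{j+1}\le AD_j+B_j$ that [1] derives in its Eq. (B.15), without estimating any descent.

### 4.2. Where descent is needed

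Iterating the recursion gives (4) with $D_T$ on the left. The printed version, with $D_{T+1}$, requires fitting two rounds into one step of the recursion. For this we compare a round with a single gradient step of size $\eta t$. The same comparison gives the $\mathcal O(1/T)$ rate, because on average the filter only lengthens the step in each layer.

## 5. Theoretical analysis of our approach

### 5.1. Assumptions

The losses are differentiable. We number the assumptions as in [1].

**Assumption 1.** Each $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2.** Each $F_k$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3.** Every gradient used in the run satisfies $\mathbb E\|g_k^{j,\tau}\|^2\le G^2$.

**Assumption 4.** Conditionally on the past, $g_k^{j,\tau}$ has mean $\nabla F_k(w_k^{j,\tau})$.

Only Theorem 4 uses Assumption 1. We state it in the Lipschitz form used in [1, Appendix C].

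Under Assumptions 3 and 4, Jensen's inequality and the triangle inequality give

$$
\|\nabla F_k(w^j)\|_{\mathbb E}\le G,\qquad \|w_k^{j,\tau}-w^j\|_{\mathbb E}\le\tau\eta G. \tag{6}
$$

In particular, $\|\nabla F(w^j)\|_{\mathbb E}\le G$, and both $\|\Delta_k^j\|_{\mathbb E}$ and $\|\Delta^j\|_{\mathbb E}$ are at most $s$.

### 5.2. Convergence analysis

We first record two moments of the noise. They take the place of the CLT and hold for every $K$.

**Theorem 1.** *Let Assumption 3 hold.*

*(a) Unfiltered noise satisfies $\mathbb E[R^j\mid\mathcal H_j]=0$. Under (C3), $\mathbb E\|R^j\|^2\le\nu_j$.*

*(b) With or without the filter, there is a fixed diagonal matrix $P$ with diagonal entries in $[1,1+c]$ such that*

$$
\Delta^j+R^j=P\Delta^j+Z^j,\qquad \mathbb E[Z^j\mid\mathcal H_j]=0,\qquad \mathbb E\|Z^j\|^2\le\frac{c^2s^2}K. \tag{7}
$$

*Without the filter, $P=I$.*

**Proof.** See Appendix A.

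We write $\gamma$ for the largest entry of $P$, and $M=\gamma+c^2/K$.

**The strongly convex case.** The next statement is the main theorem of [1].

**Theorem 2.** *Let Assumptions 2–4 hold.*

*(a) For unfiltered noise and $0<\eta\le1$,*

$$
D_{j+1}\le AD_j+B_j\qquad(j\ge0). \tag{8}
$$

*(b) Under (C1)–(C3), inequality (4) holds.*

**Proof.** See Appendix B. The two parts are proved independently, and neither uses Theorem 1(b).

**Remark 1.** Theorem 2 does not imply convergence. If $A\ge1$, the right side of (4) grows with $T$. If $A<1$, then $\mu\eta t>1$, and the assumptions alone give $D_j\le G^2/\mu^2\le s^2\le B$ by (B.1) and (B.2). Moreover, the choice $\eta=1/\sqrt T$ in [1, Remark 3] can leave an error of order $1/\sqrt T$ (Example 5). The claimed rate holds with a different learning rate.

**Theorem 3.** *Let Assumptions 2–4 hold, and use $\eta_j=2/(\mu t(j+2))$ in round $j$. With or without the filter, for all $K$, $m$ and $T\ge1$,*

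$$
D_T\le\frac{4\gamma MG^2}{\mu^2(T+1)}. \tag{9}
$$

**Proof.** See Appendix C.

**Remark 2.** For $c=0$, (9) has the same form as the classical bound for stochastic gradient descent [13]. Unfiltered noise multiplies it by $1+c^2/K$. For every fixed $c$, the perturbed and unperturbed algorithms therefore converge to the same minimizer, with guarantees of the same order in $T$.

**The non-convex case.** The inequality in [1, Theorem 3] is false as printed (Example 4). The following bound gives the rate it was meant to establish.

**Theorem 4.** *Let Assumptions 1, 3 and 4 hold, and let $F^*>-\infty$. With or without the filter, for every constant $\eta>0$ and every $T\ge1$,*

$$
\frac1T\sum_{j=0}^{T-1}\mathbb E\|\nabla F(w^j)\|^2\le\frac{\mathbb EF(w^0)-F^*}{\eta tT}+\frac L2(\gamma^2+M)\eta tG^2. \tag{10}
$$

**Proof.** See Appendix D.

**Remark 3.** With $\eta=1/\sqrt T$ and $G$ independent of $T$, the right side is $\mathcal O(1/\sqrt T)$.

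## 6. Conclusion and future work

For unfiltered noise and $\eta\le1$, the recursion of Liu et al. follows from two norm estimates and a completed square. A short descent inequality gives their printed bound under (C1)–(C3), and gives an $\mathcal O(1/T)$ rate with a decaying learning rate.

As in [1], the gradient bound is a hypothesis on the trajectory. Removing it for the layerwise filter is a natural next step. Our results concern optimization only and make no claim about privacy.

## Appendix A. Proof of Theorem 1

We omit the round index.

**(a)** Unfiltered noise vectors are conditionally independent and symmetric. Hence $R$ is conditionally centered, and

$$
\mathbb E\|R\|^2=\frac1{K^2}\sum_k\mathbb E\|r_k\|^2=\frac m{K^2}\sum_k\sigma_k^2\le\nu.
$$

For arbitrary noise, Jensen's inequality gives $\mathbb E\|R\|^2\le\frac mK\sum_k\sigma_k^2$. This is at most $\nu$ when $K\le m$.

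**(b)** Fix a layer with nonzero update $v$, and put $e=v/\|v\|$. Acceptance of $u$ depends only on $a=\langle u,e\rangle$, and has positive probability. By symmetry about $e$, the accepted direction has mean $be$, where $b=\mathbb E[a\mid\text{accepted}]\le1$. The number $b$ depends only on $c$, the threshold and the dimension of the layer.

If a direction with $a<0$ is accepted, so is its reflection with $a$ replaced by $-a$. Indeed, the reflection increases the component of $e+cu$ along $e$ and preserves the orthogonal component. Since $a$ is symmetrically distributed, $b\ge0$. Without the filter, $b=0$.

The noise in this layer thus has conditional mean $cbv$. Let $P$ equal $1+cb$ on the layer, and set

$$
Z=\frac1K\sum_k\bigl(r_k-(P-I)\Delta_k\bigr).
$$

The summands are conditionally independent and centered. Each has second moment at most $\mathbb E\|r_k\|^2=c^2\mathbb E\|\Delta_k\|^2\le c^2s^2$. This proves (7). ∎

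## Appendix B. Proof of Theorem 2

All we need about the constants is that $A\ge2-\mu\eta t$ and that, for $\eta\le1$,

$$
B_j\ge\Bigl(\frac52+\frac t3+\frac7{6t}\Bigr)s^2+9\nu_j\ge\frac{18}5s^2+9\nu_j. \tag{B.1}
$$

The first inequality drops the nonnegative terms of (5) that contain $\Gamma$ or $\mu$. The second uses $\frac t3+\frac7{6t}\ge2\sqrt{7/18}>\frac{11}{10}$.

### B.1. The recursion

Put $d=\sqrt{D_j}$. Strong convexity gives $\mu\|w-w^*\|\le\|\nabla F(w)\|$. By (6),

$$
\mu d\le G,\qquad\text{and hence}\qquad \mu\eta tD_j\le sd. \tag{B.2}
$$

The noise is conditionally centered, so its cross term vanishes. By the triangle inequality,

$$
\begin{aligned}
D_{j+1}&\le(d+s)^2+\nu_j\\
&=2d^2-sd+\tfrac{13}4s^2-\bigl(d-\tfrac32s\bigr)^2+\nu_j\\
&\le(2-\mu\eta t)D_j+\tfrac{13}4s^2+\nu_j\;\le\;AD_j+B_j.
\end{aligned}
$$

This proves part (a). ∎

### B.2. The printed bound

**Lemma B.1.** *Under Assumptions 2–4, for any learning rate $\eta>0$ in round $j$,*

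$$
\mathbb E\|w^j+\Delta^j-w^*\|^2\le(1-\mu\eta t)D_j+s^2. \tag{B.3}
$$

**Proof.** Fix a client. Write $v_\tau=w_k^{j,\tau}$, $g_\tau=g_k^{j,\tau}$ and $\delta_k=\mathbb E[F_k(w^j)-F_k(w^*)]$. Unbiasedness, convexity at $v_\tau$, convexity at $w^j$, and (6) give

$$
\mathbb E\langle g_\tau,v_\tau-w^*\rangle\ge\mathbb E[F_k(v_\tau)-F_k(w^*)]\ge\delta_k+\mathbb E\langle\nabla F_k(w^j),v_\tau-w^j\rangle\ge\delta_k-\tau\eta G^2.
$$

Expanding the square in (1) therefore yields

$$
\mathbb E\|v_{\tau+1}-w^*\|^2\le\mathbb E\|v_\tau-w^*\|^2-2\eta\delta_k+(2\tau+1)\eta^2G^2.
$$

The first $t$ odd numbers sum to $t^2$, so $\mathbb E\|v_t-w^*\|^2\le D_j-2\eta t\delta_k+s^2$. Average over the clients, using convexity of the squared norm and $\frac1K\sum_k\delta_k=\mathbb E[F(w^j)-F^*]\ge\frac\mu2D_j$. ∎

**Proof of part (b).** Put $q=\max(0,1-\mu\eta t)$ and $\rho^2=\max_{j\le T}\nu_j$. Then $q\le1$, and $\frac95q\le A$ because $A\ge\max(0,2-\mu\eta t)$. The lemma, Theorem 1(a) and the triangle inequality give

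$$
\sqrt{D_{j+1}}\le\sqrt{qD_j+s^2}+\rho\qquad(j\le T).
$$

Apply this twice, using $q\le1$ and $\sqrt{(x+\rho)^2+s^2}\le\sqrt{x^2+s^2}+\rho$. The result is

$$
\sqrt{D_2}\le\sqrt{qD_0+2s^2}+2\rho.
$$

By Cauchy–Schwarz, $(x+2\rho)^2\le\frac95x^2+9\rho^2$. Together with (B.1), the last two displays give

$$
D_2\le AD_0+B,\qquad D_{j+1}\le AD_j+B\quad(j\le T).
$$

Since $A\ge0$, induction starting from $D_2$ gives (4). ∎

## Appendix C. Proof of Theorem 3

Let $e_j=w^j-w^*$ and $V_j=\mathbb E\langle e_j,P^{-1}e_j\rangle$, so that $V_j\le D_j\le\gamma V_j$. Put $s_j=\eta_jtG$. By (7),

$$
V_{j+1}\le V_j+2\mathbb E\langle e_j,\Delta^j\rangle+\mathbb E\|\Delta^j\|^2+\mathbb E\langle\Delta^j,(P-I)\Delta^j\rangle+\frac{c^2s_j^2}K.
$$

By Lemma B.1, the second and third terms total at most $-\mu\eta_jtD_j+s_j^2$. The fourth is at most $(\gamma-1)s_j^2$. Hence

$$
V_{j+1}\le(1-\mu\eta_jt)V_j+Ms_j^2=\frac j{j+2}V_j+\frac{4MG^2}{\mu^2(j+2)^2}.
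$$

We use the weighting of [14]. Multiplying by $(j+1)(j+2)$ gives

$$
(j+1)(j+2)V_{j+1}\le j(j+1)V_j+\frac{4MG^2}{\mu^2}.
$$

Sum over $j<T$, divide by $T(T+1)$, and use $D_T\le\gamma V_T$. ∎

## Appendix D. Proof of Theorem 4

We follow the standard descent argument [15,16]. Put $h=\nabla F(w^j)$. Smoothness and (7) give

$$
\mathbb EF(w^{j+1})\le\mathbb EF(w^j)+\mathbb E\langle Ph,\Delta^j\rangle+\frac L2\Bigl(\gamma^2+\frac{c^2}K\Bigr)s^2.
$$

By (6), $\|Ph\|_{\mathbb E}\le\gamma G$ and $\|\nabla F_k(w_k^{j,\tau})-\nabla F_k(w^j)\|_{\mathbb E}\le L\tau\eta G$. Unbiasedness and Cauchy–Schwarz then give

$$
\begin{aligned}
\mathbb E\langle Ph,\Delta^j\rangle&=-\frac\eta K\sum_{k,\tau}\mathbb E\langle Ph,\nabla F_k(w_k^{j,\tau})\rangle\\
&\le-\eta t\,\mathbb E\langle Ph,h\rangle+\gamma L\eta^2G^2\sum_{\tau<t}\tau\\
&\le-\eta t\,\mathbb E\|h\|^2+\frac L2\gamma s^2.
\end{aligned}
$$

Substitute, sum over $j<T$, and divide by $\eta tT$. ∎

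## Appendix E. Counterexamples

In every example, $m=t=1$ and the clients have identical losses, so $\Gamma=0$ under either sign convention. The gradient bound holds even conditionally on the iterate. When $\mu=1$, (5) reads $B_j=(7-3\eta)\eta^2G^2+9\nu_j$.

**Example 1 (the conditions on $\eta$ and $A$).** Take $F_k(w)=\mu w^2/2$, exact gradients and $w^0=0$. All iterates vanish, and $G=1$ is admissible.

- For $\mu=1$ and $\eta=3$, we have $A=8$ and $B<0$. Thus (4) fails at $T=1$.
- For $\mu=16$ and $\eta=1/2$, we have $A=-2$ and $B>0$. Thus (4) fails at $T=2$.

**Example 2 (the conditions $T\ge1$ and (C2)).** Run two rounds with $F_k(w)=w^2/2$, $w^0=0$, $K=101$ and unfiltered noise with $c=100$. Use gradients $w+\xi\phi(w)$ with independent uniform signs $\xi$. Here $\phi$ is continuous, takes values in $[0,1]$, equals 1 at the origin, and vanishes for $|w|\ge\eta/K$. For small $\eta$, $G^2=2$ is admissible.

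We have $D_1=(1+c^2)\eta^2/K>99\eta^2$, while $D_0=0$. Thus (4) fails at $T=0$.

The number $Kw^1/\eta$ is an odd integer, so $\phi(w^1)=0$. Therefore

$$
D_2=\Bigl((1-\eta)^2+\frac{c^2\eta^2}K\Bigr)D_1,\qquad \nu_1=\frac{c^2\eta^2}KD_1=\mathcal O(\eta^4).
$$

For small $\eta$, we get $D_2>98\eta^2$ and $B_1<15\eta^2$. Thus (4) fails at $T=1$ if $B$ is taken to be $B_1$.

**Example 3 (condition (C3)).** Let $F_k(w)=w^2/2$ for $w\le0$ and $F_k(w)=50w^2$ for $w\ge0$, so that $\mu=1$. Take exact gradients, $K=100$, $c=49$ and $\eta=w^0=0.01$.

The filter accepts only $r_k=c\Delta_k$, so $w^{j+1}=w^j-\frac12F'(w^j)$. Hence $w^1=-0.49$, each later iterate is half the preceding one, and $G=1$ is admissible. We have $\nu_j\le0.49^2/100$ for every $j$, and

$$
AD_0+B<0.023<0.06<D_2.
$$

**Example 4 (the printed non-convex bound).** Theorem 3 of [1] bounds the smallest expected squared gradient norm by

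$$
\frac{2(F(w^0)-F^*)}{(1+\eta t-2\eta)T}
$$

plus terms that vanish as $\eta\to0$. Take $F_k(w)=w^2/2$, exact gradients, $w^0=1$, $c=1$ and $T=2$. For $\eta\le1/2$, the iterates stay in $[0,1]$ and $G=1$ is admissible.

As $\eta\to0$, every squared gradient in the run tends to 1, while the bound tends to $1/2$. The loss can be made non-convex outside $[-1,1]$ without changing the run or $F^*$.

**Example 5 (the learning rate $1/\sqrt T$).** Take $F_k(w)=w^2/2$, $w^0=0$, gradients $w+\xi$ with independent uniform signs, and unfiltered noise with $c=1/2$. For $\eta\le1$, induction gives $|w^j|\le3$, so $G^2=10$ is admissible. Also, $D_{j+1}\ge(1-\eta)^2D_j+\eta^2/K$, and hence

$$
D_T\ge\frac\eta{2K}\bigl(1-(1-\eta)^{2T}\bigr).
$$

For $\eta=1/\sqrt T$, this lower bound has order $1/\sqrt T$.
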